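# A SHORT PROOF OF DUREA'S OPENNESS THEOREM FOR MULTIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of M. Durea, which derives an openness estimate for a closed-graph multifunction between Banach spaces from a lower bound on its coderivative. The underlying subdifferential is only required to be positively homogeneous, to agree with the usual one on convex functions and to satisfy the fuzzy sum principle. Besides these axioms and Ekeland's principle, the proof uses one subgradient inequality. It needs neither upper semicontinuity nor proximinality, and it uses the coderivative bound on a ball in the range space of half the original radius. This radius is optimal.

**MSC 2020.** 49J53, 49J52, 54C60.

**Key words.** Multifunction, linear openness, coderivative, abstract subdifferential, Ekeland's principle.

## 1. INTRODUCTION AND PRELIMINARY RESULTS

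The purpose of this note is to simplify the proof of the main openness result of M. Durea [4, Theorem 1]. A coderivative criterion for abstract subdifferentials had been given by A. D. Ioffe [6]. Durea's theorem specifies the balls on which the hypothesis is imposed and the conclusion holds, under additional assumptions on the multifunction.

The established method for a general closed graph is to apply Ekeland's principle on the graph, with a weighted maximum metric. We borrow this step from Ioffe [6], [7, Section 3]; see also D. Azé and J.-N. Corvellec [2]. The works closest to ours are those of N. D. Cuong and A. Y. Kruger [3] and of M. Ivanov and N. Zlateva [8]. The weight we use occurs in the necessary condition [3, Theorem 3.1(i)]. Nearby weights are used in [8, Lemma 9] to prove a primal criterion, essentially due to H. Frankowska, on prescribed neighborhoods. Our contribution is the short passage from Ekeland's principle to the coderivative, which requires no slopes, no convex sum rule and no formula for the subdifferential of a norm.

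Throughout, $X$ and $Y$ are real Banach spaces. The product $X\times Y$ carries the sum norm, so its dual $X^*\times Y^*$ carries the maximum norm. We write $B(x,r)$ for an open ball, $B(A,r)$ for $\bigcup_{x\in A}B(x,r)$, and $S_{Y^*}$ for the unit sphere of $Y^*$. The function $I_S$ equals $0$ on $S$ and $\infty$ elsewhere. For $F:X\rightrightarrows Y$ we put $\operatorname{Gr}F=\{(u,w)\mid w\in F(u)\}$ and $F(A)=\bigcup_{u\in A}F(u)$.

Let $\partial$ assign a set $\partial f(p)\subset X^*\times Y^*$ to each lower semicontinuous (lsc) function $f:X\times Y\to\mathbb R\cup\{\infty\}$ and each point $p$. The following three properties are assumed in all that follows. They are (P3), (P6) and the two-function case of (P7) in [4].

**(A1)** For convex $f$, the set $\partial f(p)$ is the subdifferential of convex analysis.

**(A2)** $\partial(\lambda f)(p)=\lambda\,\partial f(p)$ whenever $\lambda>0$.

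**(A3)** Let $f_1$ be Lipschitz, let $f_2$ be lsc, and let $f_1+f_2$ have a finite local minimum at $p$. Then for each $\varepsilon>0$ there are $p_i\in B(p,\varepsilon)$ and $p_i^*\in\partial f_i(p_i)$, $i=1,2$, with $|f_i(p_i)-f_i(p)|<\varepsilon$ and $\|p_1^*+p_2^*\|<\varepsilon$.

For a closed set $S$ and $p\in S$, put $N(S,p):=\partial I_S(p)$. This is a cone by (A2), since $\lambda I_S=I_S$ for $\lambda>0$.

**Definition 1.** If $F$ has closed graph, its coderivative at $(u,w)\in\operatorname{Gr}F$ is given by
$$D^*F(u,w)(y^*):=\{x^*\in X^*\mid (x^*,-y^*)\in N(\operatorname{Gr}F,(u,w))\}.$$

The only result we use without proof is Ekeland's variational principle [5], in the following form (see [1]).

**Lemma 1.** *Let $(M,d)$ be a complete metric space, $f:M\to[0,\infty)$ be lsc, $p_0\in M$ and $\theta>0$. Then there is $\bar p\in M$ such that $\theta\, d(\bar p,p_0)\le f(p_0)-f(\bar p)$ and $\bar p$ minimizes $f+\theta\, d(\cdot,\bar p)$ on $M$.*

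## 2. MAIN RESULTS

**Theorem 1.** *Let $F:X\rightrightarrows Y$ have closed graph, let $(x,y)\in\operatorname{Gr}F$ and let $a,r>0$. Suppose that*
$$a\le\inf\{\|x^*\|\mid x^*\in D^*F(u,w)(y^*),\ y^*\in S_{Y^*}\}\tag{1}$$
*at every point $(u,w)$ of $\operatorname{Gr}F$ lying in $W:=B(x,r)\times B(y,ar)$. Then*
$$B(y,at)\subset F(B(x,t))\quad\text{for every } t\in(0,r].$$

*Proof.* The hypothesis persists when $r$ decreases, so we may take $t=r$. Dividing by $\|y^*\|$ when $y^*\ne0$, we see from (1) that
$$a\|y^*\|-\|x^*\|\le0\quad\text{if }(x^*,y^*)\in N(\operatorname{Gr}F,p),\ \ p\in W\cap\operatorname{Gr}F.\tag{2}$$

Put $|(u,w)|:=\max(a\|u\|,\|w\|)$. For this equivalent norm, $\operatorname{Gr}F$ is complete and $W$ is the open ball of radius $ar$ about $(x,y)$. Fix $v\in B(y,ar)$ and choose $\theta\in(0,1)$ with $\|y-v\|<\theta ar$. Apply Lemma 1 to $(u,w)\mapsto\|w-v\|$ on $\operatorname{Gr}F$, with $p_0=(x,y)$. We obtain a point $\bar p=(\bar u,\bar w)\in\operatorname{Gr}F$ which satisfies $\theta|\bar p-(x,y)|\le\|y-v\|$ and minimizes on $\operatorname{Gr}F$ the convex Lipschitz function
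$$h(u,w):=\|w-v\|+\theta\,|(u,w)-\bar p|.$$
Thus $\bar p\in W$, and it remains to show that $\bar w=v$.

Let $(x^*,y^*)\in\partial h(u,w)$, where $\delta:=\|w-v\|>0$. For $z\in X$ with $\|z\|\le\delta/a$ we have $|(z,v-w)|=\delta$. Hence (A1) and the triangle inequality give
$$x^*(z)-\delta\|y^*\|\le x^*(z)+y^*(v-w)\le h(u+z,v)-h(u,w)\le-\delta+\theta\delta.$$
Taking the supremum over $z$ and multiplying by $-a/\delta$, we get
$$a\|y^*\|-\|x^*\|\ge a(1-\theta)\quad\text{if }(x^*,y^*)\in\partial h(u,w),\ \ w\ne v.\tag{3}$$

Suppose that $\bar w\neq v$, and apply (A3) at $\bar p$ to $f_1=h$ and $f_2=I_{\operatorname{Gr}F}$. Write $p_i^*=(x_i^*,y_i^*)$. We have $p_2\in\operatorname{Gr}F$, because $f_2(p_2)$ is finite. For all small $\varepsilon$, the second coordinate of $p_1$ differs from $v$, and $p_2\in W$. So $p_1^*$ satisfies (3) and $p_2^*$ satisfies (2). Subtracting these inequalities yields
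$$a(1-\theta)\le a\|y_1^*+y_2^*\|+\|x_1^*+x_2^*\|<(a+1)\varepsilon,$$
which is false for small $\varepsilon$. Therefore $v=\bar w\in F(\bar u)$, with $\bar u\in B(x,r)$. □

**Remark 1.** Theorem 1 contains [4, Theorem 1]. There the same inclusion is obtained for $t\in(0,r)$, and (1) is assumed at the graph points of the larger set $B(x,r)\times B(y,2ar)$. It is also assumed there that $F$ is upper semicontinuous, with nonempty proximinal values, on $B(x,r)$.

**Remark 2.** The radius $ar$ in the definition of $W$ cannot be replaced by $car$ with $0<c<1$. Take $X=Y=\mathbb R$ and $x=y=0$. Let $F(u)=\{au\}$ for $|u|\le cr$, and $F(u)=\emptyset$ otherwise. By (A1), the normal cone at a graph point $(u,w)$ with $|w|<car$ is the line $x^*+ay^*=0$, so (1) holds there. However, $F(\mathbb R)=[-car,car]$ does not contain $B(0,at)$ for any $t>cr$.

The next statement contains [4, Theorem 2].

**Theorem 2.** *Let $F:X\rightrightarrows Y$ have closed graph, let $F(x)\neq\emptyset$ and let $a,r>0$. If (1) holds at every point of $\operatorname{Gr}F$ in $B(x,r)\times B(F(x),ar)$, then $B(F(x),at)\subset F(B(x,t))$ for every $t\in(0,r]$.*

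*Proof.* Theorem 1 gives $B(y,at)\subset F(B(x,t))$ for every $y\in F(x)$. Take the union over $y$. □

We now compare the proof of Theorem 1 with earlier arguments. Like them, it rests on Ekeland's principle and a sum principle. The saving lies in the work done between and around these two steps.

In [4], Ekeland's principle is applied to $d(v,F(\cdot))$ on a closed ball. One must prove that this function is lsc, exclude a boundary minimizer, and lift the minimizer to the graph by proximinality. That these steps can be avoided by working on the graph is known [6], [7]. The route from there to a coderivative condition is set out in [3, Section 1] as a chain of five conditions: nonlocal primal, local primal, subdifferential, normal cone and coderivative.

The chain can be compressed into a familiar direct argument, with a penalty $b\|u-\bar u\|+\eta\|w-\bar w\|$, where $b<a$ and $\eta$ is small (compare the proof of [4, Theorem 4]). That argument still computes a subdifferential, by the convex sum rule and the description of the subgradients of a norm. It must also coordinate $b,\eta,\varepsilon$ so that $(b+\varepsilon)/(1-\eta-\varepsilon)<a$. Finally, it locates $\bar w$ by a separate triangle inequality through $v$, which produces the radius $2ar$.

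In our proof the norm is fixed by the data, and $\theta$ is the only constant to be chosen. The set $W$ is a ball, so Ekeland's estimate locates both coordinates of $\bar p$ at once, with the optimal radius. No subdifferential is computed, since the subgradient inequality directly bounds the expression $a\|y^*\|-\|x^*\|$ that occurs in the hypothesis.

## 3. AN APPLICATION TO OPENNESS AROUND A POINT

**Definition 2.** We call $F$ open at the linear rate $a>0$ around $(x,y)\in\operatorname{Gr}F$ if there are a neighborhood $V$ of $(x,y)$ and $\tau>0$ such that $B(w,at)\subset F(B(u,t))$ for all $(u,w)\in V\cap\operatorname{Gr}F$ and all $t\in(0,\tau]$.

**Theorem 3.** *Let $F:X\rightrightarrows Y$ have closed graph, let $(x,y)\in\operatorname{Gr}F$ and let $a,r,s>0$. If (1) holds at every point of $\operatorname{Gr}F$ in $B(x,r)\times B(y,s)$, then $F$ is open at the linear rate $a$ around $(x,y)$.*

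*Proof.* Put $\tau=\frac12\min(r,s/a)$ and $V=B(x,\tau)\times B(y,a\tau)$. For $(u,w)\in V\cap\operatorname{Gr}F$ we have
$$B(u,\tau)\times B(w,a\tau)\subset B(x,r)\times B(y,s).$$
So Theorem 1 applies at $(u,w)$, with $\tau$ in place of $r$. □

**Remark 3.** Taking $s=2ar+\gamma$ with $\gamma>0$ gives [4, Theorem 3]. Taking $s=r$ gives [4, Theorem 4], on which the optimality condition of that paper is based, and shows that the rate left unspecified there can be taken equal to $a$. In [4] each of these two results has its own variational proof.
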